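\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\T}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}

\title{Sensor Counts for Space--Time Information Exchange:\\
Nearly Matching Necessary and Sufficient Conditions for Passive Linear Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exchange theorem of Reza and Faraji shows that $m$ sensors recorded for $L$ steps can replace a spatial array resolving $r$ state directions only if $mL\geq r$ and a trace budget is met. These requirements can be far from sufficient. This work strengthens both and proves a converse. The setting is deterministic, linear, time-invariant dynamics that do not increase the norm defined by a nonsingular spatial reference. No normality, spectral gap, or finite information ceiling is assumed. The sensor count is governed by the largest eigenvalue $\nu_L$ of an explicit $L\times L$ matrix, whose mean eigenvalue is of order $r/L$. Every array that matches the reference within a factor $\kappa$ in all directions has at least $\nu_L/(44\log(11\kappa))$ sensors. Conversely, $O(\nu_L\log(4r))$ suitably designed linear sensors match it within a factor of three, with a budget at most five times the minimum. The logarithm disappears if the dynamics are normal or if $\nu_L\geq r^{\eta}$ for a fixed $\eta>0$, in particular whenever $L\leq r^{1-\eta}$. In these regimes the smallest number of sensors matching the reference within a factor of three is $\Theta(\nu_L)$. A version with a weaker matching factor holds for every evolution matrix.
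\end{abstract}

\section{Introduction}
\label{sec:introduction}

In experiments on fluids, plasmas, and structures, extending a record is usually cheaper than installing another sensor. A longer record helps because the dynamics carry unmeasured parts of the state into view. Its value is limited by dissipation, which erases some structures before they are seen, and by structures that produce nearly the same time signal. The designer needs to know how many sensors remain necessary once these effects are counted.

Reza and Faraji \cite{RF} compare the information $K_{\mathcal T}(L)$ in a history of length $L$ with the information $K_{\mathcal S}$ in a spatial reference array through
\begin{equation}
K_{\mathcal T}(L)\succeq\alpha K_{\mathcal S}.
\label{eq:exchange}
\end{equation}
Their general exchange theorem \cite[Theorem~3]{RF} expresses Eq.~\ref{eq:exchange} as a Rayleigh quotient and derives a necessary measurement count and a necessary trace budget. Its impossibility test and its finite-history guarantee use the limiting information of an array that has already been chosen. The theorem does not say whether an array exists near the necessary count and budget.

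Sharper answers are known under spectral or infinite-time hypotheses. For separated undamped frequencies, Barhoumi, Komornik, and Mehrenberger \cite{BKM} identify the best observation time with a frequency density divided by the number of channels. Cabrelli, Molter, Paternostro, and Philipp \cite{CMPP} characterize stable recovery from finitely many infinite histories for normal operators. Pasqualetti, Zampieri, and Bullo \cite{PZB} and Olshevsky \cite{Ol} obtain obstructions from clustered eigenvalues of diagonalizable matrices, with constants that depend on the eigenvector basis. Tr\'elat and Zuazua \cite{TZ} study the dual actuator problem across ranks and horizons in continuous time. Closest to our question, Aguilera, Cabrelli, Negreira, and Paternostro \cite{ACNP} show that an exact Parseval frame of infinite orbits requires as many generators as the rank of the defect operator. For arbitrary frame bounds, their count is the least defect rank among similar contractions. Neither formula prescribes a finite history or a bounded ratio of frame bounds. We therefore consider the following question:

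\emph{Given the dynamics, a spatial reference, and a history length, how few sensors can reproduce the reference information within a constant factor in every direction, and at what budget?}

The answer is expressed through one number, the temporal load $\nu_L$ of Definition~\ref{def:load}. For a nonsingular reference and deterministic linear dynamics that do not increase the reference norm, the contributions are: \textbf{(i)} a necessary sensor count $\nu_L/(44\log(11\kappa))$ for matching within a factor $\kappa$, with optimal dependence on $\kappa$; \textbf{(ii)} a necessary budget that includes dissipation; \textbf{(iii)} a converse, using freely designed linear sensors, that meets the budget within a factor of five and the count within a factor $O(\log(4r))$; and \textbf{(iv)} removal of this logarithm when $\nu_L$ is at least a fixed power of $r$, or when the dynamics are normal. Section~\ref{sec:extensions} gives weaker versions for amplifying and noisy dynamics.

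The necessity proof combines a volume estimate with the reproducing-kernel test for Hankel operators \cite{JP,Tr}. The converse uses random sensors and the moment method of Haagerup and Thorbj{\o}rnsen \cite{HT} and Buchholz \cite{Bu}. That method loses a logarithm. The step that removes it here is a second estimate showing that Gaussian pairings with large crossings contribute little. We are not aware of an earlier determination of this sensor count for general non-normal contractions.

\section{Conceptual and mathematical background}
\label{sec:background}

This section fixes the model and the two costs of a sensing design. Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For a polynomial or power series, $\|f\|_{H^2}$ is the $\ell^2$ norm of its coefficients. The symbol $\asymp$ denotes equality up to absolute constants.

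\paragraph{State, reference, and sensing design.}
The target is the initial state of $X_{k+1}=AX_k$ in $\mathbb R^r$, with prior covariance $P\succ0$. The spatial array has information $K_{\mathcal S}=P^{1/2}JP^{1/2}$, where $J=H_{\mathcal S}^{\T}R_{\mathcal S}^{-1}H_{\mathcal S}$. We assume $J\succ0$. A temporal design records $CX_k$ for $0\leq k<L$, with independent Gaussian errors of covariance $R\succ0$. Each of the $m$ rows of $C$ is one sensor, which may be a point value or a weighted spatial sum.

\paragraph{Reference whitening.}
The prior enters both sides of Eq.~\ref{eq:exchange} by the same congruence and can be removed. After replacing the state by $J^{1/2}X$ and absorbing $R^{-1/2}$ into $C$, the criterion becomes
\[
K_L:=\sum_{k=0}^{L-1}(A^k)^{\T}C^{\T}CA^k\succeq\alpha I .
\]
These coordinates are used throughout. The exchange length $L_\alpha$ is the least $L$ satisfying the inequality, or $\infty$ if there is none.

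\paragraph{Passive dynamics.}
The dynamics are \emph{passive} if $\|A\|\leq1$, which in the original coordinates reads $A^{\T}JA\preceq J$. This covers lossless and damped waves, transport, and diffusion when the reference measures the energy. The total one-step dissipation is
\[
\delta=\tr(I-A^{\T}A).
\]

\paragraph{Distortion and budget.}
A design achieves exchange with \emph{distortion} at most $\kappa\geq1$ if
\begin{equation}
\alpha I\preceq K_L\preceq\kappa\alpha I .
\label{eq:two-sided}
\end{equation}
Its \emph{budget} is $\tau=\|C\|_F^2$. For passive dynamics, $\tau$ is the largest trace of a one-step information increment. Some limit on $\kappa$ or $\tau$ is needed, since any array with $K_L\succ0$ satisfies Eq.~\ref{eq:exchange} after its gain is raised far enough. In these coordinates, the necessary conditions of \cite[Theorem~3(ii),(v)]{RF} are
\begin{equation}
m\geq r/L,\qquad \tau\geq\alpha r/L .
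\label{eq:old}
\end{equation}
Table~\ref{tab:notation} collects the notation.

\begin{table}[ht]
\centering
\caption{Quantities entering the sensor-count theorem.}
\label{tab:notation}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$r,\ m,\ L$ & State dimension, number of sensors, history length\\
$\alpha,\ \kappa$ & Required information fraction, allowed distortion\\
$\tau,\ \delta$ & Sensor budget, total one-step dissipation\\
$\nu_L,\ \omega_L$ & Temporal load, overhead factor\\
\bottomrule
\end{tabular}
\end{table}

\section{Temporal-load foundations for sensor counting}
\label{sec:foundations}

This section defines the temporal load and proves the estimates that connect it to the number of sensors.

\begin{definition}[Temporal load]
\label{def:load}
For passive $A$ and $L\geq1$, set
\[
G=I-A^{\T}A+\frac1L I,\qquad
\Gamma_{kl}=\tr\bigl(GA^k(A^l)^{\T}\bigr),\quad 0\leq k,l<L .
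\]
The temporal load is
\begin{equation}
\nu_L=\lambda_{\max}(\Gamma)
=\max_{\deg f<L,\ \|f\|_{H^2}=1}\|G^{1/2}f(A)\|_F^2 .
\label{eq:load}
\end{equation}
\end{definition}

The matrix $G^{1/2}$ is a dense auxiliary array. At each step it records the energy being dissipated and a fraction $1/L$ of the energy present. The load measures how many state directions can share a single temporal waveform in this record.

\begin{proposition}[The auxiliary array]
\label{prop:dense}
The matrix $\Xi=\sum_{k<L}(A^k)^{\T}GA^k$ satisfies $I\preceq\Xi\preceq2I$. Moreover,
\[
\max\{1,\ \delta+r/L\}\leq\nu_L\leq2r .
\]
\end{proposition}

\begin{proof}
The matrices $E_k=(A^k)^{\T}A^k$ decrease from $E_0=I$, and telescoping gives $\Xi=I-E_L+L^{-1}\sum_{k<L}E_k$. This proves the first claim. Next, $\delta+r/L=\Gamma_{00}\leq\nu_L\leq\tr\Gamma=\tr\Xi\leq2r$. Finally, let $Av=\lambda v$ with $\|v\|=1$. Maximizing $\|G^{1/2}f(A)v\|^2=|f(\lambda)|^2v^*Gv$ over $f$ gives $\nu_L\geq v^*\Xi v\geq1$.
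\end{proof}

The mean eigenvalue of $\Gamma$ thus lies between $r/L$ and $2r/L$. The count in Eq.~\ref{eq:old} corresponds to this mean.

The next two propositions bound the largest eigenvalue in terms of any successful array. The trace in the first also appears in Kupin's similarity criterion for contractions \cite{Ku}.

\begin{proposition}[Few sensors force small dissipation]
\label{prop:volume}
Let $\|B\|<1$, and let $Y\succ0$ have condition number at most $\chi$. If $\operatorname{rank}(Y-B^*YB)\leq m$, then for every $|z|<1$,
\begin{equation}
(1-|z|^2)\,\bigl\|(I-B^*B)^{1/2}(I-zB)^{-1}\bigr\|_F^2\leq m(1+\log\chi).
\label{eq:volume}
\end{equation}
\end{proposition}

\begin{proof}
Put $F=(I-zB)^{-1}$ and $Z=(B-\bar zI)F$. For every Hermitian $H$, expansion gives
\[
H-Z^*HZ=(1-|z|^2)F^*(H-B^*HB)F .
\]
With $H=I$, the left side of Eq.~\ref{eq:volume} equals $\tr(I-Z^*Z)$. This is at most $r$, so we may assume $m<r$.

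With $H=Y$, the matrix $Y-Z^*YZ$ vanishes on a subspace $\mathcal E$ of dimension $r-m$. In particular, $Z$ is injective on $\mathcal E$. Let the columns of $V$ and $V'$ be orthonormal bases of $\mathcal E$ and $Z\mathcal E$, and write $ZV=V'N$. Then $V^*YV=N^*V'^*YV'N$, so
\[
\det(N^*N)=\frac{\det(V^*YV)}{\det(V'^*YV')}\geq\chi^{-m}.
\]
Indeed, by interlacing, both determinants lie between the product of the $r-m$ smallest eigenvalues of $Y$ and the product of the $r-m$ largest. Since $1-x\leq-\log x$, the subspace $\mathcal E$ contributes $\tr(I-N^*N)\leq m\log\chi$ to $\tr(I-Z^*Z)$. Its orthogonal complement contributes at most $m$.
\end{proof}

The following statement is the discrete form of a theorem of Jacob and Partington \cite{JP}. We include Treil's argument \cite{Tr} to make the constant explicit.

\begin{proposition}[Resolvent test]
\label{prop:kernel}
Let $\|T\|<1$ on a finite-dimensional Hilbert space, and let $a>0$. If $(1-|z|^2)\|(I-zT)^{-1}b\|^2\leq a$ for all $|z|<1$, then every polynomial $f$ satisfies
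\[
\|f(T)b\|^2\leq4ea\,\|f\|_{H^2}^2 .
\]
\end{proposition}

\begin{proof}
The map $y\mapsto\phi_y(z)=z(I-T^*T)^{1/2}(I-zT)^{-1}y$ is an isometry into vector-valued $H^2$, by telescoping. The resolvent identity then shows that the Poisson integral of $\|\phi_b\|^2$ at $z$ exceeds $\|\phi_b(z)\|^2$ by $(1-|z|^2)\|(I-zT)^{-1}b\|^2$. Write this excess as $-au(z)$. Then $-1\leq u\leq0$ and $a\,\partial\bar\partial u=\|\phi_b'\|^2$.

Let $d\mu=\frac2\pi\log(1/|z|)\,dx\,dy$ on the disk. By Green's formula, $\int\partial\bar\partial v\,d\mu$ is the boundary mean of $v$ minus $v(0)$. For analytic $h$, apply this to $\|h\|^2$ and to $e^u\|h\|^2$, using $\partial\bar\partial(e^u\|h\|^2)\geq e^u\|h\|^2\partial\bar\partial u$. The result is
\[
\int\|h'\|^2d\mu\leq\|h\|_{H^2}^2,\qquad
\int\|h\|^2\|\phi_b'\|^2d\mu\leq ea\|h\|_{H^2}^2 .
\]
Let $\tilde f$ have the conjugate coefficients of $f$. Comparing Taylor coefficients and using Green's formula again,
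\[
\langle f(T)b,y\rangle=\langle\phi_b,\tilde f\phi_y\rangle_{H^2}
=\int\langle\phi_b',\ \tilde f'\phi_y+\tilde f\phi_y'\rangle\,d\mu .
\]
Cauchy--Schwarz bounds each of the two terms by $\sqrt{ea}\,\|f\|_{H^2}\|y\|$.
\end{proof}

For the converse, the dense auxiliary array must be compressed to about $\nu_L$ rows. The same rows are used at every time, so the $mL$ resulting measurements are strongly dependent. For $1\leq\nu\leq2r$, define
\begin{equation}
\omega(r,\nu)=\min\left\{\log(4r),\ \left(\frac{\log(4r)}{\log(2\nu)}\right)^2\right\}\geq1 .
\label{eq:omega}
\end{equation}

\begin{proposition}[Gaussian compression of a sensor array]
\label{prop:compression}
Let $M_1,\ldots,M_n\in\mathbb C^{L\times r}$ satisfy
\[
\sum_aM_a^*M_a=I,\qquad \sum_aM_aM_a^*\preceq\nu I,\qquad 1\leq\nu\leq2r .
\]
For independent standard complex Gaussians $g_{ia}$, put
\[
O_i=\sum_ag_{ia}M_a,\qquad W=\frac1m\sum_{i=1}^mO_i^*O_i .
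\]
There is an absolute constant $c_1$ such that $m\geq c_1\nu\,\omega(r,\nu)$ implies $\|W-I\|\leq1/5$ with probability at least $7/8$.
\end{proposition}

\begin{proof}
Let $p=2\lceil\log(4r)\rceil$, so that $4\leq p\leq4\log(4r)$ and $r^2\leq e^p/16$. Put $\theta=\nu/m$.

\emph{Step 1: moment expansion.}
Wick's formula gives
\begin{equation}
\E\tr(W-I)^p=\sum_\pi m^{c(\pi)-p}\,w(\pi),\qquad
w(\pi)=\sum_{a_1,\ldots,a_p}\tr\prod_{j=1}^pM_{a_{\pi^{-1}(j)}}^*M_{a_j}.
\label{eq:wick}
\end{equation}
Here $c(\pi)$ counts cycles. Subtracting $I$ removes the self-pairings, so $\pi$ ranges over permutations of $\{1,\ldots,p\}$ without fixed points. Thus $d=p-c(\pi)$ lies between $p/2$ and $p$. The \emph{link} $j\to\pi(j)$ pairs the letter $M$ in block $j$ with the letter $M^*$ in block $\pi(j)$.

We use the following bound from \cite{HT,Bu}. If a product of indexed matrices is summed over indices identified in pairs, its norm is at most the product, over all pairs, of
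\begin{equation}
\Bigl\|\sum_aN_aN_a^*\Bigr\|^{1/2}\,\Bigl\|\sum_aN_a'^*N_a'\Bigr\|^{1/2},
\label{eq:pair}
\end{equation}
where $N$ is the left member of the pair and $N'$ is the right member. To see this, replace them by $\sum_aN_a\otimes e_a^{\T}$ and $\sum_aN_a'\otimes e_a$, with one auxiliary tensor factor per pair and identities on the other factors. The sum becomes an ordinary operator product.

A link therefore costs $1$ if its $M^*$ stands to the left of its $M$, and at most $\nu$ otherwise. Let $u$ count the indices with $\pi(j)>j$. Every cycle contains a descending link, so $h=d-u\geq0$, and
\begin{equation}
|w(\pi)|\leq r\,\nu^{d-h}.
\label{eq:one-strand}
\end{equation}
The number of permutations with a given $d$ is the coefficient of $x^d$ in $\prod_{j<p}(1+jx)$, which is at most $\binom pd p^d$. Hence
\begin{equation}
\E\tr(W-I)^p\leq r\,(4\theta p)^{p/2}\qquad\text{if }\theta p\leq1 .
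\label{eq:log-moment}
\end{equation}

\emph{Step 2: large crossings contribute little.}
Let $t=t(\pi)\geq1$ be the largest integer for which there are indices
\[
j_1<\cdots<j_t<\pi(j_1)<\cdots<\pi(j_t).
\]
We claim that
\begin{equation}
|w(\pi)|\leq r^2\nu^{d-t}.
\label{eq:two-strand}
\end{equation}
Cut the product in Eq.~\ref{eq:wick} after block $j_t$, obtaining two $r\times r$ factors $\Pi_1$ and $\Pi_2$. If $\mathsf F$ is the flip on $\mathbb C^r\otimes\mathbb C^r$, then $\tr(\Pi_1\Pi_2)=\tr(\mathsf F(\Pi_1\otimes\Pi_2))$. Thus
\[
|w(\pi)|\leq r^2\Bigl\|\sum_{a_1,\ldots,a_p}\Pi_1\otimes\Pi_2\Bigr\|.
\]
The letters of $\Pi_1$ and $\Pi_2$ act on different tensor factors. They may be interleaved in any way that preserves the order within each factor, and Eq.~\ref{eq:pair} applies to every interleaving.

Give the blocks real labels $s(j)$ that increase strictly within each factor, with $s(j_i)=s(\pi(j_i))$ for $1\leq i\leq t$ and no other ties. This is possible because both sequences $j_i$ and $\pi(j_i)$ increase. Order the letters by label, placing starred letters first when labels agree. A link $j\to\pi(j)$ then costs $1$ unless $s(\pi(j))>s(j)$.

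Consider a cycle of length $\ell$ containing $k$ of the $t$ chosen links. If one of its links raises $s$, another lowers it, while the chosen links preserve it. At most $\ell-1-k$ links then raise $s$. If no link raises $s$, the label is constant on the cycle. In that case the cycle is some $\{j_i,\pi(j_i)\}$, so $\ell=2$, $k=1$, and the same count holds. Summing over cycles, at most $d-t$ links raise $s$. This proves Eq.~\ref{eq:two-strand}.

\emph{Step 3: few permutations have only small crossings.}
There are at most $4^p$ choices for the sets of left and right endpoints of the ascending links, and these sets determine $u$. Split each point belonging to both sets into a right endpoint followed by a left endpoint. The ascending links become a perfect matching of $2u$ points with no $t+1$ mutually crossing arcs. By a theorem of Chen, Deng, Du, Stanley, and Yan \cite{CDDSY}, such matchings correspond bijectively to closed walks from the origin with $2u$ unit coordinate steps in $\{x\in\mathbb Z^t:x_1\geq\cdots\geq x_t\geq0\}$. There are at most $(2t)^{2u}$ such walks.

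The ascending links divide $\{1,\ldots,p\}$ into $p-u$ increasing chains. The remaining links send ends of chains to starts of chains, and so define a permutation of the chains with $c(\pi)$ cycles. That permutation is a product of $p-u-c(\pi)=h$ transpositions, which leaves at most $p^{2h}$ choices.

\emph{Step 4: summation.}
Suppose first that $\nu\geq4p^4$, and put $\Lambda=6p/\log\nu\geq1$. By Eqs.~\ref{eq:one-strand} and~\ref{eq:two-strand}, each term of Eq.~\ref{eq:wick} has modulus at most $r^2\theta^d\nu^{-(h+t)/2}$. Maximizing over real $t>0$ gives
\[
(2t)^{2u}\nu^{-t/4}\leq\Bigl(\frac{16u}{e\log\nu}\Bigr)^{2u}\leq\Lambda^{2d}.
\]
If $\theta\Lambda^2\leq1$, then $(\theta\Lambda^2)^d\leq(\theta\Lambda^2)^{p/2}$, and Step~3 yields
\begin{equation}
\E\tr(W-I)^p\leq r^24^p(\theta\Lambda^2)^{p/2}
\sum_{t\geq1}\nu^{-t/4}\sum_{h\geq0}\Bigl(\frac{p^2}{\sqrt\nu}\Bigr)^h
\leq2r^2(16\theta\Lambda^2)^{p/2}.
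\label{eq:free-moment}
\end{equation}
In this case $\min\{p,\Lambda^2\}=O(\omega)$. If instead $\nu<4p^4$, then $\log^2(2\nu)=O(p)$, so $p=O(\omega)$.

For a sufficiently large absolute $c_1$, Eq.~\ref{eq:log-moment} or Eq.~\ref{eq:free-moment} therefore gives $\E\tr(W-I)^p\leq2r^2(5e)^{-p}$. Since $p$ is even, Markov's inequality bounds the probability of $\|W-I\|>1/5$ by $2r^2e^{-p}\leq1/8$.
\end{proof}

Step~1 is the known argument and gives the first entry in Eq.~\ref{eq:omega}. Steps~2--4 give the second. The inequalities of Bandeira, Boedihardjo, and van Handel \cite{BBvH} also remove logarithms from matrix concentration, under a smallness condition on the entry covariance that is not imposed here.

\section{General space--time sensor-count theorem}
\label{sec:theorem}

The preceding estimates give necessary conditions for every array and a design that nearly meets them. Write $\omega_L=\omega(r,\nu_L)$.

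\begin{theorem}[Sensor count and budget for space--time exchange]
\label{thm:main}
Let the reference be nonsingular and let the dynamics $X_{k+1}=AX_k$ be passive. Fix $\alpha\in(0,1]$ and $L\geq1$. There is an absolute constant $c_0$ for which the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item \textbf{\textup{Sensor-count requirement.}}
Every $m$-sensor array with $\alpha I\preceq K_L\preceq\kappa\alpha I$ satisfies
\begin{equation}
m\geq\frac{\nu_L}{44\log(11\kappa)}.
\label{eq:count}
\end{equation}
If only $K_L\succeq\alpha I$ is assumed, this holds with $\kappa=L\tau/\alpha$.

{\normalfont Raising the gain can thus reduce the required count only logarithmically.\par}

\item \textbf{\textup{Budget requirement.}}
Every array with $K_L\succeq\alpha I$ satisfies
\begin{equation}
\tau\geq\alpha\max\{\delta,\ r/L\}.
\label{eq:budget}
\end{equation}

\item \textbf{\textup{Obstructions at every history length.}}
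If $\tau<\alpha\delta$, then $L_\alpha=\infty$. If $m\log(11\kappa)<\delta$, no $m$-sensor array satisfies Eq.~\ref{eq:two-sided} for any history length.

{\normalfont Neither test requires the sensor positions or a limiting information operator.\par}

\item \textbf{\textup{Converse.}}
For every $m\geq c_0\omega_L\nu_L$, there is a real $m\times r$ matrix $C$ with
\begin{equation}
\alpha I\preceq K_L\preceq3\alpha I,\qquad
\tau\leq\tfrac52\,\alpha\,(\delta+r/L).
\label{eq:design}
\end{equation}

{\normalfont The history length is the same as in (i) and (ii), and the budget is at most five times the lower bound.\par}

\item \textbf{\textup{Normal dynamics.}}
If $A$ is normal in reference-whitened coordinates, (iv) holds for every $m\geq c_0\nu_L$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), put $\sigma=2^{-1/(2L)}$, $B=\sigma A$, and
\[
Y=\sum_{k\geq0}(B^k)^{\T}C^{\T}CB^k .
\]
The first $L$ terms give $Y\succeq\frac\alpha2I$. Grouping the series into blocks of length $L$ gives
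\[
Y\preceq\sum_{j\geq0}2^{-j}(A^{jL})^{\T}K_LA^{jL}\preceq2\kappa\alpha I .
\]
Since $Y-B^{\T}YB=C^{\T}C$, Proposition~\ref{prop:volume} applies with $\chi=4\kappa$. Writing $H=I-B^{\T}B$ and using $4e<11$, we obtain
\begin{equation}
(1-|z|^2)\|H^{1/2}(I-zB)^{-1}\|_F^2\leq m\log(11\kappa),\qquad |z|<1 .
\label{eq:resolvent}
\end{equation}
Apply Proposition~\ref{prop:kernel} on the space of matrices with the Frobenius norm, taking $b=H^{1/2}$ and letting $T$ be right multiplication by $B$. For every polynomial $q$,
\[
\|H^{1/2}q(B)\|_F^2\leq4e\,m\log(11\kappa)\,\|q\|_{H^2}^2 .
\]
Now $H=\sigma^2(I-A^{\T}A)+(1-\sigma^2)I\succeq G/2$, because $\sigma^2\geq1/2$ and $1-\sigma^2\geq1/(2L)$. If $\deg f<L$, then $f(A)=q(B)$ for $q(z)=f(z/\sigma)$, and $\|q\|_{H^2}^2\leq2\|f\|_{H^2}^2$. Equation~\ref{eq:load} gives $\nu_L\leq16e\,m\log(11\kappa)$, and $16e<44$. The last assertion of (i) follows from $K_L\preceq L\tau I$.

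For (ii), $\alpha r\leq\tr K_L\leq L\tau$. Also, $I-AA^{\T}\succeq0$ has trace $\delta$, so telescoping gives
\[
\alpha\delta\leq\tr\bigl((I-AA^{\T})K_L\bigr)
=\tr\bigl(C^{\T}C\,(I-A^L(A^L)^{\T})\bigr)\leq\tau .
\]

For (iii), the first statement follows from (ii). The second follows from Eq.~\ref{eq:resolvent} at $z=0$, since $\tr H\geq\delta$.

For (iv), let $M_a$ have rows $e_a^{\T}G^{1/2}A^k\Xi^{-1/2}$ for $0\leq k<L$, where $1\leq a\leq r$. Then $\sum_aM_a^*M_a=I$. The quadratic form of $\sum_aM_aM_a^*$ at the coefficient vector of $f$ is $\|G^{1/2}f(A)\Xi^{-1/2}\|_F^2$. Since $\Xi\succeq I$, this is at most $\nu_L\|f\|_{H^2}^2$. Apply Proposition~\ref{prop:compression} with $m'=\lfloor m/2\rfloor$ rows, and define complex sensors
\[
c_i=\Bigl(\frac{5\alpha}{4m'}\Bigr)^{1/2}(g_{i1},\ldots,g_{ir})\,G^{1/2},\qquad 1\leq i\leq m'.
\]
Their information matrix is $\frac{5\alpha}4\Xi^{1/2}W\Xi^{1/2}$. With probability at least $7/8$, it lies between $\alpha\Xi\succeq\alpha I$ and $\frac32\alpha\Xi\preceq3\alpha I$. Their expected budget is $\frac54\alpha\tr G$, where $\tr G=\delta+r/L$. By Markov's inequality, the budget bound in Eq.~\ref{eq:design} holds with probability at least $1/2$. Both events therefore occur with probability at least $3/8$.

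Replace each $c_i$ by its real and imaginary parts. This preserves the budget and, for real $x$, the value of $\sum_{i,k}|c_iA^kx|^2$. Adding a zero row if necessary gives the required real array.

For (v), let $v_j$ be an orthonormal complex eigenbasis, with eigenvalues $\lambda_j$. Put
\[
\gamma_j=1-|\lambda_j|^2+1/L,\qquad y_j=\sqrt{\gamma_j}\,(\lambda_j^k)_{0\leq k<L}\in\mathbb C^L .
\]
Then $\Gamma=\sum_jy_jy_j^*$ and $\|y_j\|^2=v_j^*\Xi v_j\geq1$. The unit vectors $\hat y_j=y_j/\|y_j\|$ thus satisfy $\sum_j\hat y_j\hat y_j^*\preceq\nu_LI$. Bownik, Casazza, Marcus, and Speegle \cite{BCMS} proved that any unit vectors with this property can be partitioned into $O(\nu_L)$ classes, each having a Gram matrix with spectrum in $[1/2,3/2]$. For each class $\mathcal I$, take the sensor
\[
c_{\mathcal I}=\sqrt{2\alpha}\sum_{j\in\mathcal I}\frac{\sqrt{\gamma_j}}{\|y_j\|}\,v_j^* .
\]
Its history is $\sqrt{2\alpha}\sum_{j\in\mathcal I}(v_j^*x)\hat y_j$. The squared norms of these histories sum to a value between $\alpha\|x\|^2$ and $3\alpha\|x\|^2$, and the budget is at most $2\alpha\tr G$. Passing to real and imaginary parts completes the proof.
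\end{proof}

\begin{corollary}[Optimal sensor count]
\label{cor:optimal}
Under the hypotheses of Theorem~\ref{thm:main}, let $m_*(L)$ be the least number of linear sensors that achieve exchange with distortion at most three using a history of length $L$. Then
\[
\frac{\nu_L}{154}\leq m_*(L)\leq\lceil c_0\nu_L\log(4r)\rceil .
\]
If $\nu_L\geq r^\eta$ for some $\eta\in(0,1]$, and in particular if $L\leq r^{1-\eta}$ or $\delta\geq r^\eta$, then
\[
\frac{\nu_L}{154}\leq m_*(L)\leq\lceil4c_0\eta^{-2}\nu_L\rceil .
\]
For normal $A$, $m_*(L)\asymp\nu_L$ for every $L$.
\end{corollary}

\begin{proof}
Use (i) with $44\log33<154$, together with (iv) and (v). If $\nu_L\geq r^\eta$, then $2\nu_L\geq(4r)^{\eta/2}$, so $\omega_L\leq4\eta^{-2}$. The two special cases follow from Proposition~\ref{prop:dense}.
\end{proof}

Read with $m$ fixed, the theorem also locates the shortest history at distortion three. Every feasible length has $\nu_L\leq154m$, and every length with $c_0\omega_L\nu_L\leq m$ is feasible.

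\section{Application to amplifying and noisy dynamics}
\label{sec:extensions}

Shear flows and unstable systems can increase the reference norm. A change of metric reduces them to the passive case, at a cost in distortion.

\begin{corollary}[Arbitrary evolution matrices]
\label{cor:general}
Let the reference be nonsingular and let $A$ be any real matrix. Put
\[
M=\max_{0\leq k\leq L}\|A^k\|,\qquad \hat A=M^{-1/L}A,\qquad
\hat J=\sum_{k<L}(\hat A^k)^{\T}\hat A^k .
\]
Then $\hat A$ is passive for the reference $\hat J$; let $\hat\nu_L$ be its load. For the original dynamics and reference, Eq.~\ref{eq:two-sided} requires
\[
m\geq\frac{\hat\nu_L}{44\log(11\kappa LM^4)} .
\]
Conversely, $\lceil c_0\,\omega(r,\hat\nu_L)\hat\nu_L\rceil$ sensors achieve Eq.~\ref{eq:two-sided} with $\kappa=3LM^4$.
\end{corollary}

\begin{proof}
We have $\hat J-\hat A^{\T}\hat J\hat A=I-(\hat A^L)^{\T}\hat A^L\succeq0$ and $I\preceq\hat J\preceq LM^2I$. The information $\hat K_L$ of the same array under $\hat A$ satisfies $\hat K_L\preceq K_L\preceq M^2\hat K_L$. Thus Eq.~\ref{eq:two-sided} implies $\alpha(LM^4)^{-1}\hat J\preceq\hat K_L\preceq\kappa\alpha\hat J$, and Theorem~\ref{thm:main}(i) applies. In the other direction, the array from (iv) has $\alpha\hat J\preceq\hat K_L\preceq3\alpha\hat J$, which implies $\alpha I\preceq K_L\preceq3LM^4\alpha I$.
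\end{proof}

The designs also tolerate process noise whose accumulated variance is moderate in reference units.

\begin{corollary}[Process noise]
Suppose that independent Gaussian increments, of covariance $Q$ in reference-whitened coordinates, are added to passive dynamics. An array satisfying Eq.~\ref{eq:design} then retains at least the fraction $\alpha/(1+3\alpha L\|Q\|)$ of the reference information about the initial state.
\end{corollary}

\begin{proof}
Let $\mathcal O$ be the observability matrix, and let $N$ map the standardized increments to the history. Each of the fewer than $L$ block columns of $N$ has squared norm at most $\|K_L\|\|Q\|$. Hence $\|N\|^2\leq3\alpha L\|Q\|$. The information is $\mathcal O^{\T}(I+NN^{\T})^{-1}\mathcal O\succeq K_L/(1+\|N\|^2)$.
\end{proof}

\section{Analytical evaluation of the exchange bounds}
\label{sec:cases}

Three cases show how the load differs from the count $r/L$. In each, the reference observes all coordinates with unit noise. The matrix $S$ is the shift with $Se_j=e_{j+1}$ for $j<r$ and $Se_r=0$.

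\subsection{Case 1: Dispersive oscillations}

Let $A$ be orthogonal, and let $N_L$ be the largest number of its eigenvalues in an arc of length $1/L$. The form in Eq.~\ref{eq:load} is $L^{-1}\sum_j|f(\lambda_j)|^2$. A normalized Dirichlet kernel centered on the fullest arc gives $\nu_L\geq\cos^2(1/2)N_L$. For the reverse bound, divide the circle into $\lceil2\pi L\rceil$ equal arcs $\mathcal I$ and sum the inequalities
\[
\sup_{\mathcal I}|f|^2\leq\frac1{|\mathcal I|}\int_{\mathcal I}|f|^2+2\int_{\mathcal I}|ff'| .
\]
Since $\|f'\|_{H^2}\leq L\|f\|_{H^2}$, this gives $\nu_L\asymp N_L$, in agreement with the density principle of \cite{BKM}.

For $n=r/2$ oscillators with rotation angles $(j/n)^2$, the count is $N_L\asymp r/\sqrt L$ when $L\leq n^2$. Therefore $m_*(L)\asymp r/\sqrt L$, and Eq.~\ref{eq:old} is too small by a factor of order $\sqrt L$.

\subsection{Case 2: Non-normal upwind transport}

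Let $A=(1-c)I+cS$, with Courant number $c\in[1/2,1]$. This matrix has a single Jordan block, and
\[
I-A^{\T}A=c(1-c)(I-S)^{\T}(I-S)+c\,e_re_r^{\T}.
\]
Write $f(A)=q(S)$ with $q(z)=f(1-c+cz)$. The nonnegative matrix taking the coefficients of $f$ to those of $q$ has column sums $1$ and row sums at most $1/c$. Schur's test gives $\|q\|_{H^2}^2\leq\|f\|_{H^2}^2/c$. Every row of $q(S)$ has norm at most $\|q\|_{H^2}$, and $\|I-S\|\leq2$. Hence
\[
2c(1-c)r+c^2+\frac rL=\Gamma_{00}\leq\nu_L\leq4(1-c)r+1+\frac r{cL}.
\]
Thus $\nu_L\asymp1+(1-c)r+r/L$. A longer history reduces the load until $L$ is of order $\min\{r,(1-c)^{-1}\}$. Beyond that length the load is set by numerical diffusion and outflow.

\subsection{Case 3: Damped transport and the role of distortion}

Let $A=2^{-1/2}S$ and $r=mL$, and place point sensors at cells $L,2L,\ldots,mL$. Each initial coordinate is recorded exactly once, so $K_L$ is diagonal with entries between $2^{1-L}$ and $1$. After rescaling, the distortion is $\kappa=2^{L-1}$. Since $\nu_L\geq\delta\geq r/2$,
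\[
m=\frac rL\leq\frac{2\nu_L}{\log_2(2\kappa)} .
\]
The dependence on $\kappa$ in Eq.~\ref{eq:count} is therefore optimal up to a constant. This matrix is also similar to $S$, whose load is of order $r/L$ by Case~2. Consequently, neither the eigenvalues nor the Jordan form can determine the sensor count for a prescribed reference.

\section{Conclusion}

For passive linear dynamics and a nonsingular reference, the count and budget conditions of the space--time exchange theorem can be replaced by conditions that are nearly necessary and sufficient. The optimal budget is of order $\alpha(\delta+r/L)$. The optimal sensor count at distortion three is of order $\nu_L$ when the load is at least a fixed power of $r$ or the dynamics are normal. One array meets both bounds, and both can be computed before any sensor is chosen.

Several restrictions remain. For non-normal dynamics with a load below every power of $r$, the bounds differ by the factor $\omega_L\leq\log(4r)$, and we do not know whether it can be removed. The necessary conditions apply to point sensors, but the converse uses weighted spatial sums and does not certify a prescribed array. Amplifying dynamics are covered only with the larger distortion of Corollary~\ref{cor:general}. Singular references and nonlinear dynamics are not treated.

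\end{document}
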